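\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\re}{\mathfrak{R}}
\newcommand{\emax}{\eta_{\max}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{On the non-detectability of spiked tensors\\
at exponentially small false alarm probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed tensor of order $d\geq3$ is embedded in dimension $n\to\infty$, rotated at random in each mode, and observed in complex Gaussian noise. Chevreuil and Loubaton proved that if its energy $\emax$ is small enough, the power of a test exceeds its level by at most $o(1)$. We determine how far this can be strengthened to a statement on the ratio of power to level. At level $e^{-na}$, the answer depends on a critical exponent $a_*$, given by a finite-dimensional formula. For $a<a_*$, the best ratio converges to $1$ if $d\geq4$ and to $\exp(\emax\sqrt{2a})$ if $d=3$. For $a>a_*$, it grows exponentially, at a rate that we compute. Among spikes of given energy, $a_*$ is smallest at rank one.
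\end{abstract}

\section{Introduction}

In array processing, a test for the presence of a low rank signal in a large noisy matrix is calibrated by its false alarm probability $\alpha$, or level, which is usually very small. Its power $\beta$ is therefore often studied at levels that decrease exponentially with the dimension. For matrices, this can be done through the large deviations of the largest eigenvalue \cite{bianchi}.

For an array of order $d\geq3$ with all dimensions equal to $n$, the corresponding problem is to decide between a Gaussian tensor $Z$ and $X_0+Z$, where
\begin{equation}\label{eq:X0}
X_0=\sum_{i=1}^r\lambda_i\,x^{(1,i)}\otimes\cdots\otimes x^{(d,i)} .
\end{equation}
For $r=1$, the second moment method shows that $\beta\leq\alpha+o(1)$ when the spike is weak \cite{mrz,pwb}. Chevreuil and Loubaton \cite{cl} extended this to any fixed $r$, under the condition
\begin{equation}\label{eq:cl}
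\emax=\|X_0\|_F^2<\frac d2\min_{0<q<1}\frac{-\log(1-q^2)}{q^d}.
\end{equation}
The admissible strength of the spike is now well understood. Sharp thresholds in total variation were found for one symmetric spike \cite{chen,jlm} and for independent ones \cite{chl}. The limiting mutual information, obtained at rank one in \cite{lesieur}, is known at any finite rank \cite{cmx}.

The conclusion $\beta\leq\alpha+o(1)$, however, says little at small levels: it allows a test to be exponentially more powerful than a random choice. The second moment gives $\beta\leq\alpha+\sqrt{\alpha\chi^2}$, and the $\chi^2$-divergence is at least $\emax^2n^{2-d}$. This bound can only yield $\beta/\alpha\leq1+o(1)$ when $\alpha\gg n^{2-d}$.

The aim of this paper is to find the levels at which no test beats a random choice in this multiplicative sense. We keep the model of \cite{cl}, with fixed rank and arbitrary fixed correlations between the factors. Let $d\geq3$ and $\alpha=e^{-n(a+o(1))}$, and let $a_*$ and $\cF$ be given by \eqref{eq:defF} below. We prove that the most powerful test satisfies
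\[
\frac\beta\alpha=
\begin{cases}
1+o(1)&\text{if }a<a_*,\ d\geq4,\\
\exp(\emax\sqrt{2a})+o(1)&\text{if }a<a_*,\ d=3,\\
\exp\big(n\cF(a)+o(n)\big),\text{ with }\cF(a)>0,&\text{if }a>a_*.
\end{cases}
\]
Under \eqref{eq:cl} we have $0<a_*<\infty$ for every nonzero spike.

The log-likelihood ratio is the free energy of a spherical spin glass with several species of vector spins and a non-convex covariance, and these results describe its upper tail. For one species, related large deviations were obtained by Talagrand \cite{talagrand} for Ising spins and by Huang and Sellke \cite{hs} for spherical ground states. The typical free energy of non-convex multi-species spherical models is the subject of \cite{cm}. In \cite{hmp}, moments of fixed order control a high temperature partition function up to a factor $1+\eps$, with polynomially small failure probability. Here we need an exponentially small failure probability, with the exact exponent. To our knowledge the three estimates above are new even for $r=1$.

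Our starting point is Subag's TAP representation of the free energy \cite{subag1,subag2}. The main new steps are a comparison between a power of the likelihood ratio and the likelihood ratio of another spike, and a moment estimate of order proportional to $n$.

\section{Model, notation, and background}

Fix $d\geq2$ and $r\geq1$. As in \cite{cl}, the amplitudes and the Gram matrices of the factors in \eqref{eq:X0} do not depend on $n$. Then $X_0$ is the image, by one isometry per mode, of a fixed \emph{core} $T\in\otimes^d\C^r$. We allow any $T\neq0$, and set $\emax=\|T\|_F^2$.

A $d$-tuple of matrices is identified with the block diagonal matrix that it defines. This gives a meaning to products, traces, determinants and the operator norm $\|\cdot\|$. A \emph{frame} is a tuple $X=(X_1,\dots,X_d)$ of $n\times r$ matrices with $X^*X=I$. Set
\[
S(X)=(X_1\otimes\cdots\otimes X_d)T,\qquad
\eta(R)=\langle(R_1\otimes\cdots\otimes R_d)T,T\rangle ,
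\]
so that $\langle S(X),S(X')\rangle=\eta(X'^*X)$ and $|\eta(R)|\leq\emax\prod_k\|R_k\|$. On positive semidefinite tuples, $\eta$ is nonnegative and its gradient $\nabla\eta$ is positive semidefinite.

All noises have independent $\mathcal N_\C(0,1/n)$ entries. Under $\PP_0$ we observe $Y=Z$. Under $\PP_1$ we observe $Y=S(X)+Z$, where $X$ is a uniform frame. The likelihood ratio is
\[
\Lambda=\E_XL(X),\qquad L(X)=\exp\big(2n\re\langle Y,S(X)\rangle-n\|T\|_F^2\big),
\]
and we set $F_n=\frac1n\log\Lambda$. We denote by $\beta_n(\alpha)$ the largest power of a randomized test of level $\alpha$. Since $\Lambda$ is invariant under rotations of the modes, this is also the best worst-case power over all rotations of $X_0$.

We use the following standard facts.
\begin{itemize}
\item[(i)] For every $y$, $\ \alpha\leq\beta_n(\alpha)\leq e^y\alpha+\PP_1(\Lambda>e^y)$.
\item[(ii)] For every event, $\PP_1(A)\leq e^{n\|T\|_F^2}\PP_0(A)^{1/2}$, by Cauchy--Schwarz.
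\item[(iii)] Let $\|Y\|_{\rm sp}$ be the maximum of $|\langle Y,u_1\otimes\cdots\otimes u_d\rangle|$ over unit vectors. Then $\E_0\|Y\|_{\rm sp}$ is bounded, and for each $b$ there is $C$ with $\PP_0(\|Y\|_{\rm sp}>C)\leq e^{-bn}$.
\item[(iv)] A function of $Z$, or of a uniform frame, that is $K$-Lipschitz for $\|\cdot\|_F$ deviates from its mean by more than $u$ with probability at most $2e^{-cnu^2/K^2}$, where $c>0$ is absolute (see \cite{meckes} for frames). For a unit vector $u$, the variable $\|X_k^*u\|^2$ is Beta$(r,n-r)$, so $\E\exp(n\|X_k^*u\|^2/2)\leq2^r$.
\item[(v)] Let $\xi_1,\xi_2$ be jointly distributed vectors with all moments finite. The mutual information between them and $(\sqrt{t_i}\,\xi_i+Z_i)_{i=1,2}$ is $C^1$ and concave in $(t_1,t_2)\in[0,\infty)^2$. Its derivative in $t_i$ is $n$ times the minimum mean square error on $\xi_i$ \cite{gsv,pp}.
\end{itemize}

Let $\cQ$ be the set of tuples of Hermitian $r\times r$ matrices with $0\preceq Q\prec I$. Define
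\begin{align*}
f(q)&=-\log(1-q)-q, & h_s(q)&=-s\log(1-q)-\log(1+sq),\\
\varphi(Q)&=\eta(Q)-\tr f(Q), & \phi_s(Q)&=s(1+s)\eta(Q)-\tr h_s(Q).
\end{align*}
We have $\phi_0=0$ and $\partial_s\phi_s|_{s=0}=\varphi$. The function $\phi_1(Q)=2\eta(Q)+\log\det(I-Q^2)$ is the second moment exponent of \cite{cl}. For $s>0$,
\[
h_s'(q)=\frac{s(1+s)q}{(1-q)(1+sq)}.
\]
Hence $0\leq h_s\leq s(1+s)f$ on $[0,1)$, and $h_s(e^u)$, like $f(e^u)$, is strictly increasing and strictly convex in $u$. For $a\geq0$, put
\begin{equation}\label{eq:defF}
\cF(a)=\max_{Q\in\cQ}\ \inf_{s\geq0}\frac{a+\phi_s(Q)}{1+s},\qquad
a_*=\inf_{Q\in\cQ\setminus\{0\}}\ \sup_{s\geq0}\big(-\phi_s(Q)\big).
\end{equation}
The maximum exists because the infimum is upper semicontinuous in $Q$ and tends to $-\infty$ as $\det(I-Q)\to0$. Taking $Q=0$, or $s=0$, shows that $0\leq\cF(a)\leq a$.

\begin{lem}\label{lem:basic}
We have $0\leq a_*<\infty$, and $\cF(a)>0$ if and only if $a>a_*$. If $d\geq3$, then $a_*$ is lower semicontinuous in $T$, and $a_*>0$ if and only if $\varphi<0$ on $\cQ\setminus\{0\}$.
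\end{lem}

\begin{proof}
As $s\to\infty$, $\phi_s(Q)/(1+s)$ tends to $+\infty$ if $\eta(Q)>0$, as is the case for $Q=I/2$. Otherwise it tends to $\log\det(I-Q)$. The first two claims follow.

Let $d\geq3$. For $q=\|Q\|$ and $s=u/q$,
\[
-\phi_s(Q)\geq u-\log(1+u)-u(1+u)\emax q^{d-2}.
\]
Thus $\sup_s(-\phi_s(Q))$ tends to $+\infty$ when $Q\to0$, as it does when $\det(I-Q)\to0$, locally uniformly in $T$. It is also lower semicontinuous in $(Q,T)$. So $a_*$ is attained and is lower semicontinuous in $T$. Finally, this supremum is positive if $\varphi(Q)<0$, and is zero otherwise because $\phi_s\geq s(1+s)\varphi$.
\end{proof}

\section{Expansion around a center. Expression of the likelihood ratio.}

We need a class of models that is stable under conditioning. A \emph{generalized spike} has a core $T\in\otimes^d\C^{r_0+r}$, with $r_0\geq0$. Its signal is $S(X)=(\otimes_k[E,X_k])T$, where $E$ consists of the first $r_0$ basis vectors of $\C^n$ and frames are required to be orthogonal to $E$. We set $\eta(R)=\langle\otimes_k(I_{r_0}\oplus R_k)T,T\rangle$ and keep the definitions of $L,\Lambda,F_n,\PP_1,\varphi,\phi_s$. An \emph{ordinary} spike has $r_0=0$. Let
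\[
M_\ell=\frac1{n\ell}\log\E_V\prod_{i=1}^\ell L(V^i),
\]
where $(V^1,\dots,V^\ell)$ is a uniform family of mutually orthogonal frames.

For $Q\in\cQ$ and orthogonal frames $U,V$, expand
\begin{equation}\label{eq:expand}
S\big(UQ^{1/2}+tV(I-Q)^{1/2}\big)=\sum_{j=0}^dt^jS_j(U,V).
\end{equation}
In $S_j$, exactly $j$ modes are orthogonal to $[E,U_k]$. The $S_j$ thus lie in mutually orthogonal subspaces that depend only on $U$. We have $\|S_0\|_F^2=\eta(Q)$ and $\|S_1\|_F^2=\tr[\nabla\eta(Q)(I-Q)]$.

For fixed $U$, the map $V\mapsto\widetilde S(U,V)=\sum_{j\geq2}S_j(U,V)$ is, up to a rotation, a generalized spike with $r_0+r$ in place of $r_0$. We call it the \emph{residual spike} at $Q$, and mark its attributes with a tilde. Its core does not depend on $n$, and
\begin{equation}\label{eq:res}
\widetilde\eta(R)=\eta(P)-\eta(Q)-\tr[\nabla\eta(Q)(P-Q)],\qquad P=Q+(I-Q)^{1/2}R(I-Q)^{1/2}.
\end{equation}
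Put $\Delta_{n,\ell}(Q)=-\E_0\widetilde M_\ell$, which does not depend on $U$. The tensors $\widetilde S(U,V^i)$ are mutually orthogonal, so Jensen's inequality gives $0\leq\Delta_{n,\ell}\leq\|T\|_F^2$. Finally, set
\[
\Theta(Q)=\max_U2\re\langle Y,S(UQ^{1/2})\rangle-\|S_0\|_F^2-\|S_1\|_F^2+\log\det(I-Q).
\]

Write $A_n\simeq B_n$ if $\frac1n\log\PP_0(|A_n-B_n|>\eps)\to-\infty$ for all $\eps>0$. By (ii), the same then holds under the alternative associated with any spike. The next lemma is a version of Subag's representation \cite{subag1,subag2}, for frames and with superexponential precision. The use of many orthogonal replicas to obtain uniform concentration is due to him.

\begin{lem}\label{lem:tap}
There is a sequence $\ell_n\to\infty$ such that, with $\Delta_n=\Delta_{n,\ell_n}$ and $\Psi_n=\Theta-\Delta_n$, every generalized spike satisfies
\[
F_n\simeq\max_{Q\in\cQ}\Psi_n(Q),\qquad M_{\ell_n}\simeq\Psi_n(0).
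\]
\end{lem}

\begin{proof}
Fix $\eps$, $b$, and bounds on $r_0$ and $\|T\|_F$. We show that for every large $\ell$, and then for large $n$, both differences are $O(\eps)$ outside an event of probability $O(e^{-bn})$, uniformly in $T$. A diagonal argument then gives $\ell_n$. By (iii), we may work on $\{\|Y\|_{\rm sp}\leq C\}$. On this event, $\langle Y,(\otimes_kA_k)T\rangle$ is bounded and Lipschitz in the contractions $A_k$, uniformly in $n$.

\emph{Reduction to constant overlaps.} Write $\Lambda^\ell=\E\prod_{i\leq\ell}L(X^i)$, with independent frames $X^i$. Their Gram matrix $G=(X^{i*}X^j)_{i,j}$ has a density proportional to $(\det G)^{n-r_0-\ell r}$, as one sees from the Wishart density. Given $G$, the matrix $[X^1,\dots,X^\ell]$ is a uniform isometry times $G^{1/2}$. Hence the functions
\[
w(G)=\frac1{n\ell}\log\E\Big[\prod_iL(X^i)\,\Big|\,G\Big]
\]
are bounded and, for fixed $\ell$, equicontinuous. Laplace's method gives
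\[
F_n=\max_G\big[w(G)+\ell^{-1}\log\det G\big]+o(1).
\]

Let $G_Q$ be the Gram matrix whose off-diagonal blocks all equal $Q$. For each $\delta>0$ there is $N$, independent of $n$, such that any $N$ frames contain $\ell$ whose Gram matrix is within $\delta$ of some $G_Q$, $0\preceq Q\preceq I$. Indeed, Ramsey's theorem provides $2m\geq\ell$ frames whose overlaps $X^{i*}X^j$, $i<j$, are all within $1/m$ of one matrix $R$. Let $A$ and $B$ be the averages of the first and of the last $m$ of them. Up to $O(1/m)$, both $A^*A$ and $B^*B$ equal $(R+R^*)/2$, and $A^*B$ equals $R$. So $\|A-B\|^2=O(1/m)$, and $R$ is close to $Q=A^*A$.

Apply this to $N$ independent draws from the posterior law of $X$. It shows that the $\delta$-neighborhood of $\{G_Q\}$ carries a fraction at least $\binom N\ell^{-1}$ of $\Lambda^\ell$. As $\delta$ is arbitrary,
\[
F_n=\max_Q\big[w(G_Q)+\ell^{-1}\log\det G_Q\big]+o(1).
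\]
Now $\det G_Q=\det(I-Q)^{\ell-1}\det(I+(\ell-1)Q)$, and $w$ is bounded independently of $\ell$. For large $\ell$ we may therefore replace $\ell^{-1}\log\det G_Q$ by $\log\det(I-Q)$ in the maximum, at a cost $\eps$.

\emph{Evaluation of $w(G_Q)$.} Given $G=G_Q$, the frames have the law of $UQ^{1/2}+V^i(I-Q)^{1/2}$, with $U,V^1,\dots,V^\ell$ uniform and mutually orthogonal. Use \eqref{eq:expand} at $t=1$. Since $S_1$ is linear in $V$ and $\|\sum_iV^i\|=\sqrt\ell$, we have $\sum_i\langle Y,S_1(U,V^i)\rangle=O(\sqrt\ell)$. Thus
\[
w(G_Q)=\frac1{n\ell}\log\E_U\exp\Big(n\ell\big[2\re\langle Y,S_0\rangle+\widetilde M_\ell(U,Q)\big]\Big)-\|S_0\|_F^2-\|S_1\|_F^2+O(\ell^{-1/2}).
\]
The bracket is equicontinuous in $(U,Q)$, uniformly in $n$ and $\ell$. This is because two close frames are related by unitaries close to the identity, acting on spaces of dimension at most $2r$. So the bracket is determined up to $\eps$ by its values on a net of size $e^{C'n}$, with $C'$ independent of $\ell$.

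By orthogonality, $\widetilde M_\ell$ is $2\|T\|_F/\sqrt\ell$-Lipschitz in $Y$. Also, $\Delta_{n,\ell}$ is equicontinuous by (iii). For large $\ell$, (iv) and a union bound then give $\widetilde M_\ell(U,Q)=-\Delta_{n,\ell}(Q)+O(\eps)$ for all $(U,Q)$, outside an event of probability $e^{-bn}$. By homogeneity, the balls of the net in $U$ have measure at least $e^{-C'n}$. The average over $U$ may thus be replaced by a maximum, at a cost $O(\eps)+C'/\ell$. We obtain, uniformly in $Q$,
\[
w(G_Q)+\log\det(I-Q)=\Theta(Q)-\Delta_{n,\ell}(Q)+O(\eps).
\]
Both claims follow, since $w(G_0)=M_\ell$.
\end{proof}

We now evaluate the likelihood ratios of two different spikes at the same $Y$. Given $Q\in\cQ$ and $s\geq0$, set
\begin{equation}\label{eq:sharp}
p=1+s,\qquad D=\Big(\frac{I+sQ}{p}\Big)^{1/2},\qquad Q^\sharp=QD^{-2}\in\cQ,\qquad S^\sharp(X)=p\,S(XD).
\end{equation}
Then $S^\sharp$ is a generalized spike with the same $r_0$, and $\eta^\sharp(R)=p^2\eta(DRD)$. The construction is suggested by the fact that the states of a pure spherical model can be followed in temperature \cite{kpv}.

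\begin{lem}\label{lem:transfer}
We have $\Theta^\sharp(Q^\sharp)=p\,\Theta(Q)-\phi_s(Q)$ and $\Psi_n^\sharp(Q^\sharp)\geq p\,\Psi_n(Q)-\phi_s(Q)$.
\end{lem}

\begin{proof}
Since $Q^\sharp D^2=Q$ and $(I-Q^\sharp)D^2=(I-Q)/p$, the terms of \eqref{eq:expand} are related by
\[
S_j^\sharp=p^{1-j/2}S_j .
\]
Together with $I-Q^\sharp=(I-Q)(I+sQ)^{-1}$, this gives the identity.

The factors $p^{1-j/2}$ are at most $1$ for $j\geq2$. So $\widetilde S^\sharp=A\widetilde S$, for a Hermitian contraction $A$ that depends only on $U$. Evaluate $\prod_i\widetilde L(V^i)$ at the noise $AZ+(I-A^2)^{1/2}Z'$, where $Z'$ is an independent copy of $Z$. By orthogonality of the replicas, its average over $Z'$ is $\prod_i\widetilde L^\sharp(V^i)$ evaluated at $Z$. Jensen's inequality gives $\Delta_n^\sharp(Q^\sharp)\leq\Delta_n(Q)\leq p\Delta_n(Q)$.
\end{proof}

Let $\widehat Q$ be a measurably chosen maximizer of $\Psi_n$. On $\{\|Y\|_{\rm sp}\leq C\}$, it stays in a fixed compact subset of $\cQ$, on which the functions $\Psi_n$ are equicontinuous.

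\begin{prop}\label{prop:tail}
For every generalized spike, every closed subset $\mathcal K$ of $\cQ$ and every real $x$,
\[
\limsup_n\frac1n\log\PP_1\big(F_n\geq x,\ \widehat Q\in\mathcal K\big)\leq\sup_{Q\in\mathcal K}\ \inf_{s\geq0}\big[\phi_s(Q)-sx\big].
\]
\end{prop}

\begin{proof}
Let $c$ exceed the right-hand side, and let $\eps>0$. By (ii) and (iii), we may assume that $\|Y\|_{\rm sp}\leq C$ and that $\mathcal K$ is compact. For $Q\in\mathcal K$, choose $s$ with $\phi_s(Q)-sx<c$. When $\widehat Q$ lies in a small enough neighborhood of $Q$, Lemmas \ref{lem:tap} and \ref{lem:transfer} give
\[
pF_n\leq p\Psi_n(Q)+\eps\leq F_n^\sharp+\phi_s(Q)+2\eps ,
\]
outside a superexponentially small event. If also $F_n\geq x$, then $\Lambda\leq e^{-nsx}\Lambda^p\leq e^{n(c+2\eps)}\Lambda^\sharp$. Since $\E_0\Lambda^\sharp=1$, this event has $\PP_1$-probability at most $e^{n(c+2\eps)}$. Finitely many such neighborhoods cover $\mathcal K$.
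\end{proof}

In particular, an ordinary spike satisfies
\begin{equation}\label{eq:tail}
\limsup_n\frac1n\log\PP_1(F_n\geq x)\leq-a_*\qquad\text{for every }x>0.
\end{equation}

We also need the typical behavior under $\PP_1$. Part (a) below is the analogue for our prior of one half of the formula of Chen, Mourrat and Xia \cite{cmx}, and relies on the same convexity.

\begin{lem}\label{lem:typ}
Let $y=\max_\cQ\varphi$.
\begin{itemize}
\item[(a)] For an ordinary spike, $\PP_1(F_n\geq y-\eps)\to1$ for all $\eps>0$.
\item[(b)] Suppose that $\varphi$ has a unique maximizer $Q_\circ$, and that the spike is ordinary or $y=0$. Then $F_n\to y$ and $\Psi_n(Q_\circ)\to y$ in $\PP_1$-probability.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $\Gamma$ be a tuple of independent $n\times r$ matrices with $\mathcal N_\C(0,1/n)$ entries. Fix $Q\in\cQ$ and put $H=Q(I-Q)^{-1}$. Let $\mathcal I(t)$ be the information on $\Gamma$ given by noisy observations of $\sqrt t\,S(\Gamma)$ and $\sqrt{1-t}\,\Gamma H^{1/2}$. At $t=0$ the modes decouple, and the posterior mean $\widehat\Gamma$ satisfies $\E\widehat\Gamma^*\widehat\Gamma=Q$. By (v),
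\[
\mathcal I(1)\leq\mathcal I(0)+\mathcal I'(0)=-n\log\det(I-Q)+n\big(\emax-\eta(Q)-\tr Q\big)=n\big(\emax-\varphi(Q)\big).
\]
The polar factor $X$ of $\Gamma$ is a uniform frame, and $\E\|S(X)-S(\Gamma)\|_F^2\to0$. For $0<c<1$, the observation $S(X)+Z$ is a linear combination of noisy observations of $S(\Gamma)$ and of $(S(X)-cS(\Gamma))/\sqrt{1-c^2}$. The information that it carries is therefore at most
\[
\mathcal I(1)+n\,\frac{\E\|S(X)-cS(\Gamma)\|_F^2}{1-c^2}=\mathcal I(1)+n\,\frac{1-c}{1+c}\,\emax+o(n).
\]
This information equals $n(\emax-\E_1F_n)$. Letting $c\to1$ gives $\liminf\E_1F_n\geq y$. Given $X$, the law of $F_n$ does not depend on $X$, and it concentrates by (iv).

(b) The conclusion of (a) also holds when $y=0$, since $\PP_1(\Lambda<e^{-n\eps})\leq e^{-n\eps}$. If $\varphi<x$ on $\mathcal K$, the bound of Proposition \ref{prop:tail} is negative, because each infimum is negative and the supremum is attained. Taking $\mathcal K=\cQ$ and $x>y$ gives $F_n\to y$. Taking for $\mathcal K$ the complement of an open neighborhood of $Q_\circ$, with $x$ slightly below $y$, gives $\widehat Q\to Q_\circ$. We conclude by Lemma \ref{lem:tap} and equicontinuity.
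\end{proof}

\section{The exact exponent}

From now on the spike $T$ is ordinary, and $\alpha_n\in(0,1]$ satisfies $-\frac1n\log\alpha_n\to a\in[0,\infty)$.

\begin{thm}[case $d\geq2$]\label{thm:exp}
For every fixed core $T\neq0$,
\[
\lim_{n\to\infty}\frac1n\log\frac{\beta_n(\alpha_n)}{\alpha_n}=\cF(a).
\]
This limit is positive if and only if $a>a_*$.
\end{thm}

The lower bound is obtained by planting the spike $S^\sharp$ of \eqref{eq:sharp}. It rests on the following algebraic result, proved at the end of the section.

\begin{lem}\label{lem:alg}
Suppose that $0<\cF(a)<a$. Let $Q$ attain the maximum in \eqref{eq:defF}. Then the infimum is attained at some $s>0$, and for this pair $(Q,s)$:
\begin{itemize}
\item[(a)] $Q^\sharp$ is the unique maximizer of $\varphi^\sharp$, and $\varphi^\sharp(Q^\sharp)=a$;
\item[(b)] the residual spike at $Q$ satisfies $\widetilde\varphi(R)<0$ for all $R\in\cQ\setminus\{0\}$.
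\end{itemize}
\end{lem}

\paragraph*{The upper bound.}
Let $x>\cF(a)$. For each $Q$ there is $s$ with $\phi_s(Q)-sx<x-a$. By Proposition \ref{prop:tail}, $\PP_1(F_n\geq x)\leq e^{n(x-a)+o(n)}$. Fact (i) then gives $\beta_n(\alpha_n)\leq e^{nx+o(n)}\alpha_n$.

\paragraph*{The lower bound.}
Put $x=\cF(a)$. We may assume that $x>0$. Let $A=\{F_n\geq x-\eps\}$. The test that rejects on $A$ with probability $\min(1,\alpha_n/\PP_0(A))$ has power at least $\min(\PP_1(A),\alpha_ne^{n(x-\eps)})$. So it suffices to prove that, for large $n$,
\begin{equation}\label{eq:goal}
\PP_1(A)\geq\tfrac12e^{n(x-a-2\eps)}.
\end{equation}
If $x=a$, the maximizer $Q$ satisfies $\phi_s(Q)\geq sa$ for all $s$. Then $\varphi(Q)\geq a$, and Lemma \ref{lem:typ}(a) gives \eqref{eq:goal}.

Suppose that $x<a$, and take $(Q,s)$ from Lemma \ref{lem:alg}. Lemma \ref{lem:typ}(b) applies to the residual spike, with $Q_\circ=0$ and $y=0$. The quantity $\widetilde\Psi_n(0)=-\widetilde\Delta_n(0)$ is deterministic, so it tends to $0$. By Lemma \ref{lem:tap}, $\widetilde M_{\ell_n}\to0$ in $\PP_0$-probability. As $\widetilde M_{\ell_n}$ concentrates around $-\Delta_n(Q)$, we get $\Delta_n(Q)\to0$.

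Now let $Y$ have the law $\PP_1^\sharp$. By Lemmas \ref{lem:typ}(b) and \ref{lem:alg}(a), $F_n^\sharp\to a$ and $\Theta^\sharp(Q^\sharp)\geq\Psi_n^\sharp(Q^\sharp)\to a$ in probability. Lemmas \ref{lem:tap} and \ref{lem:transfer} give, in probability,
\[
F_n\geq\Theta(Q)-o(1)\geq\frac{a+\phi_s(Q)}{1+s}-o(1)=x-o(1).
\]
Hence $\PP_0(A)\geq e^{-n(a+\eps)}\PP_1^\sharp(A,\,F_n^\sharp\leq a+\eps)\geq\frac12e^{-n(a+\eps)}$. Since $\Lambda\geq e^{n(x-\eps)}$ on $A$, this implies \eqref{eq:goal}. Together with Lemma \ref{lem:basic}, it proves Theorem \ref{thm:exp}.\qed

\paragraph*{The algebraic part.}
We begin with a scalar inequality. Note that $f$ is defined on $(-\infty,1)$.

\begin{lem}\label{lem:scalar}
Let $\sigma>0$, $0<\theta<1$ and $\rho,q\in[0,1)$. With $w=\theta\rho$ and $z=(1-\theta)q$,
\[
h_\sigma\Big(\frac w{1-z}\Big)\leq(1+\sigma)\big[\sigma\theta^2f(\rho)+(1-\theta)^2f(q)-f(z)\big],
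\]
and the inequality is strict unless $\rho=q$.
\end{lem}

\begin{proof}
Put $y=w+z$ and $v=\sigma w$. The left-hand side equals $\sigma f(y)+f(z-v)-(1+\sigma)f(z)$. Write $f(u)=u^2/2+u^3g(u)$, where $g(u)=\int_0^1t^2(1-tu)^{-1}dt$ is positive and increasing. The quadratic terms cancel, and we must prove that
\[
\sigma y^3g(y)+(z-v)^3g(z-v)\leq(1+\sigma)\int_0^1t^2\Big(\frac{\sigma w^3}{\theta-tw}+\frac{z^3}{1-\theta-tz}\Big)dt .
\]
By Cauchy--Schwarz, the integral is at least $Ng(y)$, where $N=(\sqrt\sigma\,w^{3/2}+z^{3/2})^2$. This is strict unless $\rho=q$. Let $\pi(v,z)=v^3+2(vz)^{3/2}-3v^2z$, which is nonnegative by the arithmetic--geometric mean inequality. Expanding gives
\[
(1+\sigma)N-\sigma y^3=\sigma^{-1}\pi(v,z)+\pi(z,v),\qquad\pi(z,v)=\pi(v,z)+(z-v)^3 .
\]
So $(1+\sigma)N\geq\sigma y^3+\max(0,z-v)^3$. We conclude since $g(z-v)\leq g(y)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:alg}]
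Put $x=\cF(a)$. As in the proof of Lemma \ref{lem:basic}, $x>0$ forces $\eta(Q)>0$. For every $P\in\cQ$ with $\eta(P)>0$, the infimum in \eqref{eq:defF} is attained and is at most $x$. Since the value at $0$ is $a>x$,
\begin{equation}\label{eq:opt}
\text{there is }\sigma>0\text{ such that }\phi_\sigma(P)\leq(1+\sigma)x-a .
\end{equation}
For $P=Q$, call the minimizer $s>0$. The line $\sigma\mapsto(1+\sigma)x-a$ is tangent to $\sigma\mapsto\phi_\sigma(Q)$ at $s$. Computing the remainder gives, for all $\sigma\geq-1$,
\[
(1+\sigma)x-a=\phi_\sigma(Q)-\kappa^2p^2\eta(Q)+\tr f(\kappa Q^\sharp),\qquad\kappa=\frac{s-\sigma}p .
\]
At $\sigma=-1$ this reads $a=p^2\eta(Q)-\tr f(Q^\sharp)=\varphi^\sharp(Q^\sharp)$. With $J_\kappa(q)=\kappa^2f(q)-f(\kappa q)$, we deduce
\begin{align}
(1+\sigma)x-a&=\phi_\sigma(Q)-\tr J_\kappa(Q^\sharp)-\kappa^2a\label{eq:t1}\\
&=\sigma(1+\sigma)p^{-2}a-(1+\sigma)\tr J_{s/p}(Q^\sharp)-\kappa^2a.\label{eq:t2}
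\end{align}
The second line follows by substituting the value of $x$ given by the first at $\sigma=0$.

(a) Let $R\in\cQ$ and $P=DRD\in\cQ$. If $\eta(P)=0$, then $\varphi^\sharp(R)\leq0<a$. Otherwise, \eqref{eq:opt} and \eqref{eq:t2} give
\[
\frac{\sigma(1+\sigma)}{p^2}\big(\varphi^\sharp(R)-a\big)\leq\tr h_\sigma(DRD)-(1+\sigma)\tr\Big[\frac\sigma{p^2}f(R)+J_{s/p}(Q^\sharp)\Big].
\]
Consider one mode, and put $\theta=1/p$. Let $\rho_i$ and $q_i$ be the eigenvalues of $R$ and $Q^\sharp$ in decreasing order. Those of $D^2$ are $e_i=\theta/(1-(1-\theta)q_i)$. By Horn's inequality \cite{moa}, the eigenvalues of $DRD$ are log-majorized by $(e_i\rho_i)$. As $h_\sigma(e^u)$ is strictly convex and increasing,
\[
\tr h_\sigma(DRD)\leq\sum_ih_\sigma(e_i\rho_i),
\]
with equality only if the two lists coincide. Lemma \ref{lem:scalar} now gives $\varphi^\sharp(R)\leq a$.

Equality forces $\rho_i=q_i$ and $\tr D^2R=\sum_ie_i\rho_i$ in every mode. The second condition is the equality case of von Neumann's trace inequality, so $D^2$ and $R$ have a common ordered eigenbasis \cite{theobald}. Since $Q^\sharp$ is a function of $D^2$, we get $R=Q^\sharp$.

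At this maximizer, the gradient $N=\nabla\eta^\sharp(Q^\sharp)-Q^\sharp(I-Q^\sharp)^{-1}$ satisfies $N\preceq0$ and $NQ^\sharp=0$. Its compression to $\ker Q^\sharp$ is positive semidefinite, so $N=0$. In terms of $Q$, this is
\begin{equation}\label{eq:stat}
\nabla\eta(Q)=Q(I-Q)^{-1}(I+sQ)^{-1}.
\end{equation}

(b) Let $R\neq0$, and let $P$ be as in \eqref{eq:res}. Then $P\in\cQ$ and $\eta(P)\geq\eta(Q)>0$. By \eqref{eq:opt}, \eqref{eq:t1} and \eqref{eq:stat},
\[
\sigma(1+\sigma)\widetilde\varphi(R)\leq\tr\Big[h_\sigma(P)-h_\sigma(Q)-\sigma(1+\sigma)\big(Q(I+sQ)^{-1}R+f(R)\big)-J_\kappa(Q^\sharp)\Big].
\]
Up to an affine function of $R$, the right-hand side is $\tr[\sigma^2\log(I-P)-\log(I+\sigma P)]$. The scalar function inside is concave on $[0,1)$. In an eigenbasis of $Q$, the right-hand side therefore does not decrease when $R$ is replaced by its diagonal.

Let $q,q^\sharp,\rho$ be corresponding diagonal entries of $Q,Q^\sharp,R$. Put $u=\kappa q^\sharp$ and $\tau=(1+\sigma)q/(1+\sigma q)\in[0,1)$. The contribution of this entry is
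\[
f\big(-(1-\tau)\sigma\rho\big)-\sigma^2f(\rho)+\tau u\sigma\rho-J_\kappa(q^\sharp)
\leq-\frac{\tau(2-\tau)}2(\sigma\rho)^2+\tau u\sigma\rho-J_\kappa(q^\sharp).
\]
Here we used $f(v)\leq v^2/2$ for $v\leq0$ and $f(v)\geq v^2/2$ for $v\geq0$. The inequality is strict when $\rho>0$, which happens for at least one entry. It remains to see that its right-hand side is nonpositive.

If $u\leq0$, all three terms are nonpositive. If $u>0$, the first two sum to at most $\tau u^2/(2(2-\tau))$. Moreover $u<q^\sharp$, $(1-q^\sharp)/(1-u)=1-\tau$, and
\[
\Big(\frac{f(v)}{v^2}\Big)'=\sum_{j\geq0}\frac{j+1}{j+3}v^j\geq\frac1{3(1-v)}\qquad(0<v<1).
\]
Therefore
\[
J_\kappa(q^\sharp)=u^2\Big(\frac{f(q^\sharp)}{(q^\sharp)^2}-\frac{f(u)}{u^2}\Big)\geq-\frac{u^2}3\log(1-\tau)\geq\frac{2\tau u^2}{3(2-\tau)},
\]
which suffices.
\end{proof}

\section{A tighter result below the critical exponent}

For $a<a_*$, Theorem \ref{thm:exp} only says that the ratio is $e^{o(n)}$. Our main result gives its limit.

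\begin{thm}[case $d\geq3$]\label{thm:main}
Let $T\neq0$ be a fixed core, and suppose that $-\frac1n\log\alpha_n\to a$ with $0\leq a<a_*$. Then
\[
\lim_{n\to\infty}\frac{\beta_n(\alpha_n)}{\alpha_n}=
\begin{cases}\exp(\emax\sqrt{2a})&\text{if }d=3,\\ 1&\text{if }d\geq4.\end{cases}
\]
For $d=3$, the limit is attained by the test that rejects for large values of $\|Y\|_F$.
\end{thm}

Set $v=\emax^2$ if $d=3$, and $v=0$ if $d\geq4$. We will estimate a truncated moment of $\Lambda$ of order $\gamma n$. Let $\nu$ be the posterior law of $X$ given $Y$. For frames $X^1,X^2,\dots$, write
\[
S^i=S(X^i),\qquad H_j=\sum_{i\neq i'\leq j}\langle S^i,S^{i'}\rangle,\qquad N_j=\Big\|\sum_{i\leq j}X^iX^{i*}\Big\|.
\]
For every set $\mathcal S$ of $j$-tuples of frames,
\begin{equation}\label{eq:rep}
\E_0\big[\Lambda^j\,\nu^{\otimes j}(\mathcal S)\big]=\E\big[e^{nH_j}\one_{\mathcal S}\big],
\end{equation}
where the frames on the right are independent and uniform. By (iv), two such frames satisfy $\PP(\|X^{1*}X^2\|>\delta)\leq e^{-c_\delta n}$ for some $c_\delta>0$ and all large $n$.

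\paragraph*{The posterior overlaps.}

\begin{lem}\label{lem:overlap}
Let $b<a_*$ and $\delta>0$. For large $n$,
\[
\PP_0\Big(\Lambda\geq1,\ \nu^{\otimes2}\big(\|X^{1*}X^2\|>\delta\big)>n^{-3}\Big)\leq e^{-bn}.
\]
\end{lem}

\begin{proof}
Choose an integer $\ell$ with $c_\delta\ell>b+1$, and put $\delta_1=(\ell+1)^{-2}$. We first bound the probability of
\[
\mathcal B=\big\{\Lambda\geq1,\ \nu^{\otimes2}\big(|\langle S^1,S^2\rangle|>\delta_1\big)>e^{-\sqrt n}\big\}.
\]
By Lemma \ref{lem:basic}, there is $t>0$ with $a_*(\sqrt{1+t}\,T)>b$. Add a second observation $Y'$, equal to $\sqrt t\,S(X)+Z'$ under the alternative and to $Z'$ under the null. The likelihood ratio $\Lambda^+$ of $(Y,Y')$ is that of the core $\sqrt{1+t}\,T$, evaluated at $(Y+\sqrt t\,Y')/\sqrt{1+t}$.

Consider the following test. Draw $X'$ from $\nu$, and reject if $Y\in\mathcal B$ and $|\langle Y',S(X')\rangle|>\sqrt t\,\delta_1/2$. Its level is $e^{-cn}\PP_0(\mathcal B)$, with $c=t\delta_1^2/(4\emax)$. Under the alternative, $(X,X')$ has law $\nu^{\otimes2}$ given $Y$. So its power is at least $\frac12e^{-\sqrt n}\PP_1(\mathcal B)\geq\frac12e^{-\sqrt n}\PP_0(\mathcal B)$. By (i),
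\[
\big(\tfrac12e^{-\sqrt n}-e^{-cn/2}\big)\PP_0(\mathcal B)\leq\PP_1\big(\Lambda^+>e^{cn/2}\big),
\]
and \eqref{eq:tail} gives $\PP_0(\mathcal B)=o(e^{-bn})$.

Let $\mathcal S$ be the set of $(X^0,\dots,X^\ell)$ such that $\|X^{0*}X^i\|>\delta$ for all $i\geq1$ and $|\langle S^i,S^{i'}\rangle|\leq\delta_1$ for all $i\neq i'$. On the event of the lemma and outside $\mathcal B$, Jensen's inequality gives
\[
\Lambda^{\ell+1}\nu^{\otimes(\ell+1)}(\mathcal S)\geq n^{-3\ell}-(\ell+1)^2e^{-\sqrt n}.
\]
By \eqref{eq:rep}, the left-hand side has mean at most $e^{n-c_\delta\ell n}$. Markov's inequality concludes the proof.
\end{proof}

\paragraph*{The truncated moments.}
Let $\cE_j$ be the event that $N_j\leq K$ and that $\|X^{i*}X^{i'}\|\leq\delta$ for all $i<i'\leq j$.

\begin{lem}\label{lem:moment}
Let $\gamma,\eps>0$, $K\geq2$ and $m=\lceil\gamma n\rceil$. There is $\delta\in(0,1)$ such that, for large $n$, all $j\leq m$ and $t\in\{1,2\}$,
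\[
\E\big[e^{tnH_j}\one_{\cE_j}\big]\leq\exp\big(n(t^2\gamma^2v/2+\eps)\big).
\]
\end{lem}

\begin{proof}
We reveal the frames one at a time. Fix $(X^1,\dots,X^j)\in\cE_j$ with $j<m$. Put $\Sigma=\sum_{i\leq j}S^i$ and $X=X^{j+1}$. Then
\[
H_{j+1}-H_j=2\re\langle S(X),\Sigma\rangle=2\re\langle X_1,W\rangle,\qquad W=\sum_{i\leq j}X_1^iC_i .
\]
Here the $r\times r$ matrix $C_i$ is real-multilinear in the overlaps $R_k^i=X_k^{i*}X_k$, $k\geq2$, and $\|C_i\|_F\leq\emax\prod_{k\geq2}\|R_k^i\|$.

Realize $X_1$ as the polar factor of a matrix $\Gamma$ with $\mathcal N_\C(0,1/n)$ entries. Then $\E[\Gamma\mid X_1]=c_nX_1$ with $c_n\to1$, and Jensen's inequality gives
\begin{equation}\label{eq:subg}
\E_{X_1}e^{2tn\re\langle X_1,W\rangle}\leq\exp\big(t^2n\|W\|_F^2/c_n^2\big).
\end{equation}

We next bound the mean of $\|W\|_F^2$. The condition $N_j\leq K$ implies that $\sum_i\|X_k^{i*}A\|_F^2\leq K\|A\|_F^2$ for every matrix $A$. In each term of $H_j$, bound $d-2$ overlaps by $\delta$, and apply Cauchy--Schwarz to the other two. This gives $|H_j|\leq j\emax Kr\delta$. Hence
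\[
n\E\|W\|_F^2=n^2\E|\langle S(X),\Sigma\rangle|^2=n^{2-d}\emax\|\Sigma\|_F^2\leq(1+Kr\delta)\mu_j^2,
\]
where $\mu_j^2=n^{2-d}j\,\emax^2\leq\gamma\emax^2$.

Let $\mathcal A$ be the set of $(X_2,\dots,X_d)$ for which all $\|R^i_k\|$ are at most $\delta$. It is a product set, and its probability is $1-o(1)$, uniformly. Changing one mode at a time and using $N_j\leq K$ twice, we see that $W$ is Lipschitz on $\mathcal A$ with constant $\lambda=\sqrt d\,K\emax\delta$.

Extend $\|W\|_F$ from $\mathcal A$ to a nonnegative $\lambda$-Lipschitz function $\omega$, and put $\xi=\sqrt n\,\omega$. By (iv), $\PP(|\xi-\E\xi|>u)\leq2e^{-cu^2/\lambda^2}$. Moreover
\[
\PP(\mathcal A)^{1/2}\,\E\xi\leq\|\xi\one_{\mathcal A}\|_{L^2}+\|\xi-\E\xi\|_{L^2}\leq(1+Kr\delta)^{1/2}\mu_j+O(\lambda).
\]
Since $\mu_j$ is bounded, we obtain, for small $\delta$ and large $n$,
\[
\E\exp(t^2\xi^2/c_n^2)\leq\exp\big(t^2\mu_j^2+\eps/(2\gamma)\big).
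\]
The event $\cE_{j+1}$ is contained in $\cE_j\cap\mathcal A$. So by \eqref{eq:subg}, passing from $j$ to $j+1$ multiplies the truncated moment by at most this quantity. Finally, $\sum_{j<m}\mu_j^2=n\gamma^2v/2+o(n)$.
\end{proof}

\paragraph*{The upper bound.}
Fix $y>\sqrt{2va}$. Choose $\gamma>0$ with $\gamma y-\gamma^2v/2>a$, then $b\in(a,a_*)$, and then $\eps\in(0,1)$ such that $\gamma y-\gamma^2v/2-\eps>a$ and $b-\eps>a$. For uniform frames, (iv) and a $1/4$-net of the sphere give
\[
\PP(N_m>K-1)\leq d\,9^{2n}2^{rm}e^{-n(K-1)/4}.
\]
Choose $K\geq2$ so that this is at most $\exp(-n(2\gamma^2v+2b+3))$. This choice does not involve $\delta$, which we now take from Lemma \ref{lem:moment}.

Let $\mathcal O_j=\cE_j\cap\{N_j>K-1\}$. By \eqref{eq:rep}, Cauchy--Schwarz and Lemma \ref{lem:moment} with $t=2$, we have $\E_0[\Lambda^j\nu^{\otimes j}(\mathcal O_j)]\leq e^{-(b+1)n}$ for $j\leq m$. Hence, for large $n$,
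\[
\PP_0\Big(\Lambda\geq1,\ \sum_{j\leq m}\nu^{\otimes j}(\mathcal O_j)>\tfrac14\Big)\leq e^{-bn}.
\]
Each new frame increases $N_j$ by at most $1$. So if $\cE_m$ fails, either some pair has overlap larger than $\delta$, or some $\mathcal O_j$ occurs. Let $\mathcal G=\{\nu^{\otimes m}(\cE_m)\geq1/2\}$. Since $m^2n^{-3}\to0$, Lemma \ref{lem:overlap} gives $\PP_0(\Lambda\geq1,\mathcal G^c)\leq2e^{-bn}$. With \eqref{eq:tail},
\[
\PP_1(\Lambda\geq1,\mathcal G^c)\leq2e^{-(b-\eps)n}+\PP_1(F_n\geq\eps)=o(\alpha_n).
\]
On $\mathcal G$, we use \eqref{eq:rep} and Lemma \ref{lem:moment} with $t=1$:
\[
\PP_1(\Lambda>e^y,\mathcal G)\leq e^{-(m-1)y}\,\E_0[\Lambda^m\one_{\mathcal G}]\leq2e^{-(m-1)y+n(\gamma^2v/2+\eps)}=o(\alpha_n).
\]
By (i), $\limsup\beta_n(\alpha_n)/\alpha_n\leq e^y$. Let $y$ decrease to $\sqrt{2va}$. As $\beta_n(\alpha)\geq\alpha$, this settles the case $d\geq4$.

\paragraph*{The energy test.}
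Let $d=3$ and $N=n^3$. Under $\PP_0$, the statistic $n\|Y\|_F^2$ is Gamma$(N)$. Under $\PP_1$ it is Gamma$(N+J)$, where $J$ is Poisson with mean $\mu=n\emax$. Its likelihood ratio $\psi$ is increasing, and by Jensen's inequality
\[
\psi(u)=\E\frac{u^J}{N(N+1)\cdots(N+J-1)}\geq\exp\Big(\mu\log\frac uN-\frac{\mu^2}{2N}\Big).
\]
As $\psi$ is increasing, the power is at least the level, which settles the case $a=0$. For $a>0$, the moderate deviations of the Gamma law show that the threshold at level $\alpha_n$ is $u_n=N\big(1+(\sqrt{2a}+o(1))/n\big)$. The power is at least $\psi(u_n)\alpha_n\geq\exp(\emax\sqrt{2a}+o(1))\,\alpha_n$. This completes the proof of Theorem \ref{thm:main}.\qed

\medskip
Condition \eqref{eq:cl} involves only the energy. We can now give the best range of exponents that such a condition can guarantee. For $e>0$, define
\[
a_d(e)=\inf_{0<q<1}\ \sup_{s\geq0}\big[d\,h_s(q)-s(1+s)\,e\,q^d\big].
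\]

\begin{cor}\label{cor:energy}
Let $d\geq3$. Every core $T\neq0$ satisfies $a_*\geq a_d(\emax)$, with equality at rank one. Moreover, $a_d(e)>0$ if and only if $e<d\min_{0<q<1}f(q)/q^d$. In particular, $a_*>0$ under \eqref{eq:cl}.
\end{cor}

\begin{proof}
Let $Q\neq0$. If some $Q_k$ vanishes, then $\varphi(Q)<0$ and $\sup_s(-\phi_s(Q))=\infty$. Otherwise, let $q$ be the geometric mean of the $\|Q_k\|$. Then $\eta(Q)\leq\emax q^d$. By convexity in $\log q$, we also have $\tr h_s(Q)\geq d\,h_s(q)$ and $\tr f(Q)\geq d\,f(q)$. If $T$ is proportional to $x_1\otimes\cdots\otimes x_d$ with unit vectors $x_k$, all three are equalities for $Q_k=q\,x_kx_k^*$. This proves the first claim and, by Lemma \ref{lem:basic}, the second. The last follows from $-\frac12\log(1-q^2)<f(q)$.
\end{proof}

\begin{rem}
For $d=3$, the right-hand side of \eqref{eq:cl} is about $2.935$, and a numerical evaluation gives $a_3(2.935)\approx0.118$. At this energy, as $a$ increases from $0$ to $0.118$, the limiting gain over a random choice rises from $1$ to about $4.2$, whatever the rank and the correlations. Beyond this exponent, the gain is exponentially large for a rank one spike.
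\end{rem}

\begin{rem}
At $a=a_*$, Theorem \ref{thm:exp} shows that the ratio is $e^{o(n)}$. We do not determine its limit there.
\end{rem}

\section{Conclusion}

For a fixed spike of order $d\geq3$, we have determined how far the non-detectability theorem of \cite{cl} extends to small levels. When $d\geq4$, no test improves on a random choice by more than a factor $1+o(1)$ at levels $e^{-na}$ with $a<a_*$. When $d=3$, the best gain in this range is the constant $\exp(\emax\sqrt{2a})$, and the energy test achieves it. The range cannot be enlarged past $a_*$, since the gain is then $e^{n\cF(a)+o(n)}$ with $\cF(a)>0$. The behavior at $a=a_*$ and the case of a growing rank are not treated here.

\end{document}
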